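# The Exact Order of Worst-Case Regret in Generic Network Revenue Management Problems with Heavy-Tailed Renewal Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quantity-based network revenue management over a horizon of length $k$. Reiman and Wang showed that the regret against the hindsight optimum can be made $o(\sqrt k)$ when arrivals have a Brownian limit. Later work made it bounded for Poisson and other well-concentrated arrivals. We consider independent renewal arrivals whose interarrival times have finite means and power-law or light tails, so the variances may be infinite. For every network, and for fares and rates outside finitely many hyperplanes, we determine the optimal regret in the worst case over capacities, up to constant factors. An explicit policy attains this order. We obtain necessary and sufficient conditions for $o(\sqrt k)$ regret and for bounded regret. With a common tail index $\alpha\in(1,2)$, the regret is of order $k^{2-\alpha}$ on one family of networks. On a second family it is bounded exactly when $\alpha$ exceeds the golden ratio, and on the rest it is always bounded. The policy also has $o(\sqrt k)$ regret under the assumptions of Reiman and Wang.

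*Key words:* revenue management; admission control; regret; renewal process; heavy tails

## 1. Introduction

A seller holds fixed stocks of several resources for a finite season. Each customer belongs to a class, which determines the fare and the resources requested, and must be accepted or refused on arrival. Seats on a network of flights are the standard example. The *regret* of a policy is the expected amount by which its revenue falls short of a linear program (LP) solved after all demand is known.

Reiman and Wang [10, Theorem 4.5] proved that their thinning and trigger ($T^2$) policy has regret $o(\sqrt k)$, where $k$ is the size of the problem. They assume a functional central limit theorem and verify their assumptions for independent renewal processes of finite variance. Later papers obtain bounded regret under stronger concentration assumptions.

For renewal arrivals, we drop the finite variance and replace the upper bound by an exact order. Infinite variance describes demand that occasionally stops for much of the remaining season. Suppose that the classes are independent and that class $j$ interarrival times have a tail of order $t^{-\alpha_j}$, with $\alpha_j>1$. Light-tailed classes, such as Poisson ones, are allowed. We define an explicit function $\Phi(k)$ from the tail indices, the arrival rates and the bases of the LP, and prove two bounds.

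(i) For all fares, rates and capacities, a *stress-test policy* has regret $O(\Phi(k))$.

(ii) If the fares and rates avoid finitely many hyperplanes, there is a capacity vector $C$ such that every policy has $1+\text{regret}=\Omega(\Phi(k))$ with capacities $kC$.

It follows that diffusion-scale optimality holds on every network when all $\alpha_j>3/2$, and that this threshold cannot be lowered in general. Particular networks can do much better. Take the two-class example of [10], with a common index $\alpha\in(1,2)$ and with the low fare arriving more often than the high fare. The optimal regret is then of order
$$k^{1+1/\alpha-\alpha}(\log k)^{1-1/\alpha}$$
for $\alpha<(1+\sqrt5)/2$, and it is bounded for $\alpha>(1+\sqrt5)/2$. The $T^2$ policy loses at least order $k^{2-\alpha}$ on the same example.

Two effects determine $\Phi$. First, several classes may fall silent together and move the hindsight solution further than later decisions can follow. Second, a class that is only partly accepted may itself fall silent, and the sales postponed for it are then lost. The seller should therefore postpone only a small safety margin. Balancing the two risks to this margin produces the unusual exponents.

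Section 2 gives the model and reviews earlier work. Section 3 defines $\Phi$ and proves the lower bound. Section 4 presents the policy and the main theorem. Section 5 contains examples and the limitations of the result.

## 2. Model formulation and previous work

### 2.1. Notation, model, and the hindsight optimum

There are $J$ classes and $L$ resources. A class $j$ customer pays $r_j>0$ and uses $a_{lj}\ge0$ units of resource $l$. Every class uses some resource. Write $A=(a_{lj})$, and let $C\ge 0$ be the capacity vector.

The horizon is $[0,k]$ with $k\ge2$. After a change of time scale, this is the $k$th problem of [10]. Let $\Lambda_j(t)$ count the class $j$ arrivals in $[0,t]$, and put
$$D=\Lambda(k),\qquad N(\ell)=\Lambda(k)-\Lambda(k-\ell).$$
Thus $N(\ell)$ is the demand still to come when time $\ell$ remains.

A decision at time $t$ may depend on the arrivals in $[0,t]$ and on independent randomization. Let $x_j(t)$ be the number of class $j$ customers accepted by time $t$, and let $x=x(k)$. A policy must satisfy $Ax\le C$. The hindsight revenue $\bar R$ is the value, at $d=D$, of
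$$\max\{r\cdot y:\ Ay\le C,\ 0\le y\le d\}.\tag{1}$$
Put $\rho=\bar R-r\cdot x\ge 0$. The regret is $E\rho$, and its infimum over policies is $\mathrm{Reg}(k,C)$.

The letters $K$ and $c$ denote positive constants that may change from line to line. They never depend on $k$ or on the policy. In §4 they do not depend on $C$ either. We write $\asymp$ for equality up to such constants.

### 2.2. Previous work

**2.2.1. Bounded regret.** Jasin and Kumar [6] obtain bounded regret by re-solving when the fluid LP is nondegenerate. Nondegeneracy was removed by Arlotto and Gurvich [1] for the multisecretary problem, and by Bumpensanti and Wang [3] and Vera and Banerjee [11] for networks. Recent papers treat unknown arrival probabilities with few LP solves [7] or with first-order methods [8].

The closest of these to our work is [11], which covers multinomial, Poisson and certain Markovian arrivals. Its bound rests on summing, over the remaining time $\ell$, the probability of a forecast error of order $\ell$. In our setting that probability is of order $\ell^{1-\alpha}$, which is not summable for $\alpha\le2$. We borrow from [10, 11] the idea of comparing decisions with the hindsight solution through LP sensitivity.

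**2.2.2. General demand.** For two classes with correlated demand, Zhang et al. [12] give a policy with at most twice the optimal regret. Cetin, Chen and Goldberg [4] come within $\epsilon k$ of the best online policy for general correlated demand, using a simulator. Besbes, Kanoria and Kumar [2] find a spectrum of polynomial regret rates caused by gaps in the distribution of fares. We know of no earlier determination of the regret for interarrival times of infinite variance.

**2.2.3. Heavy tails.** In queueing theory, a rare event is often caused by the cheapest set of heavy-tailed sources that misbehave together; see Zwart, Borst and Mandjes [13]. Our conflicts (§3.1) are a two-sided version of that idea. The truncation argument in the appendix is the method of Fuk and Nagaev [9].

## 3. The asymptotic framework

The upper bound uses the first assumption below, and the lower bound uses the second. In both, the $\Lambda_j$ are independent renewal processes, and the interarrival time $\xi_j$ is positive with finite mean $1/\lambda_j$.

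**Assumption 3.1.** *For each $j$, $P(\xi_j>t)=O(t^{-\alpha_j})$ with $1<\alpha_j<\infty$.*

**Assumption 3.2.** *For each $j$, either $P(\xi_j>t)\sim c_jt^{-\alpha_j}$ with $c_j>0$ and $1<\alpha_j<\infty$, or $\xi_j$ is nonconstant with all moments finite. In the second case we put $\alpha_j=\infty$.*

Assumption 3.2 implies Assumption 3.1 once each infinite index is replaced by a finite one.

Put $\theta_j=\alpha_j-1$ and $\theta(S)=\sum_{j\in S}\theta_j$. For $n\ge2$ define
$$b_j(n)=\begin{cases}n^{1/\alpha_j}(\log n)^{1-1/\alpha_j},&\alpha_j<2,\\ \sqrt n\,\log n,&\alpha_j=2,\\ \sqrt{n\log n},&\alpha_j>2.\end{cases}$$
The largest surplus and the largest shortfall of demand near the end of the horizon are
$$U_j(n)=\sup_{\ell\le n\wedge k}\,(N_j(\ell)-\lambda_j\ell)^+,\qquad W_j(n)=\sup_{\ell\le n\wedge k}\,(\lambda_j\ell-N_j(\ell))^+ .$$

**Lemma 3.1.** *Under Assumption 3.1 there are constants $M\ge1$, $n_0$ and $K$ such that the following hold for all $j$, $k$ and $n\ge n_0$.*

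*(a) $E\,(U_j(n)-Mb_j(n))^+\le K/n$.*

*(b) $P(W_j(n)>s)\le Kns^{-\alpha_j}$ for all $s\ge Mb_j(n)$.*

*(c) At any fixed time, the time since the last class $j$ arrival and the time to the next one each exceed $s\ge 1$ with probability at most $Ks^{-\theta_j}$.*

The proof is in the appendix.

### 3.1. Bases, conflicts, and the rate function

Consider a set $B$ of classes and a set $I$ of resources, possibly both empty, for which $A_{IB}$ is square and nonsingular. Define bid prices by $\mu_I^{\top}A_{IB}=r_B^{\top}$, with $\mu_l=0$ for $l\notin I$. Define reduced fares by $\bar r_i=r_i-\sum_l\mu_la_{li}$.

The fares are *generic* if, for every such pair, $\mu_l\ne0$ for $l\in I$ and $\bar r_i\neq0$ for $i\notin B$. This excludes finitely many hyperplanes. Assume for now that the fares are generic.

Call $(B,I)$ a *basis* if $\mu_I>0$, and let $F=\{i\notin B:\bar r_i>0\}$. The *basic solution* at demand $d$ is
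$$X_F=d_F,\qquad X_B=A_{IB}^{-1}(C_I-A_{IF}d_F),\qquad X_i=0\ \text{ otherwise}.$$
For $j\in B$, let $g\in\mathbb R^J$ be the gradient of $X_j$ with respect to $d$. Note that $g_j=0$. Let $\mathcal G_j$ be the finite set of these vectors, taken over all bases with $j\in B$. It does not depend on $C$.

**Lemma 3.2.** *For generic fares and all $C,d\ge0$, problem (1) has a unique solution $X(d)$. It equals the basic solution of any basis whose basic solution is feasible. Moreover:*

*(a) There is $\delta=\delta(A,r)>0$ such that $r\cdot(X(d)-y)\ge\delta\|X(d)-y\|_\infty$ for every feasible $y$.*

*(b) For all $d,d'\ge0$,*
$$X_j(d')-X_j(d)\le\max\Big\{0,\ d'_j-d_j,\ \max_{g\in\mathcal G_j}g\cdot(d'-d)\Big\}.$$

*Proof.* The simplex method for bounded variables ends at a basis with a feasible basic solution. For any such solution $X$ and any feasible $y$,
$$r\cdot(X-y)=\sum_{l\in I}\mu_l\,(C-Ay)_l+\sum_{i\notin B}|\bar r_i|\,|X_i-y_i| .$$
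All the coefficients are positive. Also, $X_B-y_B$ is a linear function of $(C-Ay)_I$ and $(X_i-y_i)_{i\notin B}$. This gives uniqueness and (a).

The demands at which a given basis is feasible form a closed polyhedron. Hence the segment from $d$ to $d'$ is covered by finitely many intervals on which $X_j$ is affine. On each interval its gradient is $0$, the $j$th unit vector, or a member of $\mathcal G_j$. This gives (b). □

If $r$ is not generic, choose a generic $r'$ so close to $r$ that every nonzero bid price and reduced fare keeps its sign. Define the bases, $X(d)$ and $\mathcal G_j$ from $r'$. Then $X(d)$ is still optimal for $r$, and part (b) still holds.

Fix $j$ and $g\in\mathcal G_j$. Give class $j$ the weight $\omega_j=\lambda_j$, and give each $i\ne j$ the weight $\omega_i=|g_i|\lambda_i$. A *conflict* is a set $Q\subseteq\{j\}\cup\operatorname{supp}g$ such that
$$Q\ne\{j\},\qquad \omega(Q):=\sum_{i\in Q}\omega_i\ge\lambda_j .$$
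Split it into $Q^+=\{i\in Q:g_i>0\}$ and $Q^-=Q\setminus Q^+$. Its *cost* is $\max\{\theta(Q^+),\theta(Q^-)\}$.

Silence of $Q^+$ calls for fewer class $j$ sales, while silence of $Q^-$ calls for selling more of them early. The weight condition says that the seller has no room to guard against both.

Let $\kappa$ be the least cost of a conflict over all $j$ and $g$, with $\kappa=\infty$ if there is none. The rates are *nonresonant* if every conflict has $\omega(Q)>\lambda_j$. This again excludes finitely many hyperplanes.

The *safety margin* $s_{j,g}(n)$ is the largest of the numbers
$$b_i(n)\quad(g_i\ne0),\qquad\qquad n^{\alpha_j/\alpha_i}\quad(g_i>0,\ \alpha_i>\alpha_j),$$
and it is zero if $g=0$. With the convention $n^{-\infty}=0$, define
$$f(n)=n^{1-\kappa}+\sum_{j:\,\alpha_j<\infty}\ \sum_{g\in\mathcal G_j}s_{j,g}(n)\,n^{-\theta_j},\qquad \Phi(k)=1+\sum_{n=2,4,8,\dots;\ n\le k}f(n).\tag{2}$$
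Unless $f$ vanishes, $f(n)\asymp n^e(\log n)^p$ for some $e$ and some $p\ge0$. The exponent $e$ is the largest of
$$1-\kappa,\qquad \frac1{\alpha_i\wedge2}-\theta_j\quad(g_i\neq0),\qquad\frac{\alpha_j}{\alpha_i}-\theta_j\quad(g_i>0,\ \alpha_i>\alpha_j),\tag{3}$$
taken over $g\in\mathcal G_j$ with $\alpha_j<\infty$. We put $e=-\infty$ if $f$ vanishes. Thus
$$\Phi(k)\asymp\begin{cases}k^e(\log k)^p,&e>0,\\(\log k)^{p+1},&e=0,\\1,&e<0.\end{cases}$$

### 3.2. A lower bound for all policies

**Theorem 3.1.** *Let Assumption 3.2 hold, with generic fares and nonresonant rates. There is a vector $C$ such that $1+\mathrm{Reg}(k,kC)\ge c\,\Phi(k)$ for all $k$.*

Fix a basis, a class $j\in B$ and the corresponding $g$. Call $C$ *regular* for this basis if the basic solution $X^0$ at demand $\lambda$ has $0<X^0_i<\lambda_i$ on $B$ and leaves slack on every resource outside $I$. Such a $C$ exists: prescribe $X_i^0=\lambda_i/2$ on $B$ and choose $C$ accordingly.

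Fix a regular $C$, give the seller the capacities $kC$, and fix any policy. For some $\epsilon_0>0$, the basis is feasible on the event $G=\{\|D-k\lambda\|_\infty\le2\epsilon_0k\}$. By Lemma 3.2(a),
$$\rho\ge\delta|x_j-X^*|\ \text{ on }G,\qquad\text{where } X^*=kX_j^0+g\cdot(D-k\lambda).\tag{4}$$
The variable $X^*$ does not depend on the arrivals of class $j$.

Put $\epsilon_1=\min\{1/4,\ \epsilon_0/(2\max_i\lambda_i)\}$. In the lemmas below, $n$ exceeds a large constant, $n\le\epsilon_1k$, and $t=k-n$. "With high probability" means with probability tending to one as $n\to\infty$, uniformly in $k\ge n/\epsilon_1$.

Let $\mathcal H$ be generated by the policy's randomization, the arrivals up to $t$, and the first arrival epoch of each class after $t$. Let $H\in\mathcal H$ be the event that $\|\Lambda(t)-\lambda t\|_\infty\le\epsilon_0k$ and that all these epochs occur by time $t+\log n$. By the law of large numbers and Lemma 3.1(c), $H$ holds with high probability.

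On $H$ we can write
$$N_i(n)=1+\Lambda_i'(h_i),\qquad n-\log n\le h_i\le n.$$
Here the $h_i$ are $\mathcal H$-measurable, and the $\Lambda_i'$ are copies of the $\Lambda_i$, independent of each other and of $\mathcal H$. On $H$, the event $G$ occurs whenever $N_i(n)\le2\lambda_in$ for all $i$. Finally, put
$$\hat X=kX^0_j+g\cdot(\Lambda(t)-\lambda t),\qquad\text{so that}\qquad X^*=\hat X+g\cdot(N(n)-\lambda n).$$

**Lemma 3.3.** *Let $Q$ be a conflict for $(j,g)$ with $\omega(Q)>\lambda_j$ and finite cost $\kappa_Q$. Then $P(\rho\ge cn)\ge cn^{-\kappa_Q}$.*

*Proof.* Let $2\gamma=\omega(Q)-\lambda_j$, and fix a small $\eta<\min_i\lambda_i$. Condition on $\mathcal H$ and work on $H$.

Call class $i$ *steady* if $|N_i(n)-\lambda_in|\le\eta n$. This has probability at least $1/2$. Call it *silent* if $N_i(n)\le\eta n$. This happens if one of the first $\lfloor\eta n\rfloor$ interarrival times of $\Lambda'_i$ exceeds $n$, so it has probability at least $cn^{-\theta_i}$.

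Let $E^\pm$ be the event that the classes in $Q^\pm$ are silent and all others are steady. Each of these two events has conditional probability at least $cn^{-\kappa_Q}$, and each implies $G$. Since $x_j(t)\le x_j\le x_j(t)+N_j(n)$,
$$\begin{aligned}x_j-X^*&\ge x_j(t)-\hat X+\omega(Q^+)\,n-(1+\|g\|_1)\eta n&&\text{on }E^+,\\ X^*-x_j&\ge\hat X-x_j(t)+(\omega(Q^-)-\lambda_j)\,n-(1+\|g\|_1)\eta n&&\text{on }E^-.\end{aligned}$$
The right sides are $\mathcal H$-measurable. For small $\eta$ their sum is at least $\gamma n$, so one of them is at least $\gamma n/2$. Now apply (4). □

The next lemma measures the cost of postponing sales.

**Lemma 3.4.** *Let $\alpha_j<\infty$ and $s>0$. If $P(x_j(t)\le X^*-s)\ge1/4$, then $P(\rho\ge\delta s)\ge cn^{-\theta_j}$, where $c$ does not depend on $s$.*

*Proof.* Let $T_m$ be the $m$th arrival epoch of class $j$. Let $A_m$ be the event on which all of the following hold:

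- $k-2n<T_m\le k-n$ and $|m-\lambda_jk|\le2\epsilon_0k$;
- $|D_i-\lambda_ik|\le2\epsilon_0k$ for all $i\neq j$;
- $x_j(T_m)\le X^*-s$.

This event is determined by the other classes, the randomization and $T_1,\dots,T_m$. It is therefore independent of $T_{m+1}-T_m$.

On $A_m\cap\{T_{m+1}-T_m>2n\}$ we have $D_j=m$ and $x_j=x_j(T_m)$, and $G$ holds. These events are thus disjoint, and $\rho\ge\delta s$ on each of them. Hence
$$P(\rho\ge\delta s)\ge P(\xi_j>2n)\;E\sum_m\mathbf 1(A_m).$$

By Lemma 3.1, with high probability at least $\lambda_jn/2$ class $j$ customers arrive in $(k-2n,k-n]$. By the law of large numbers, with high probability all of them satisfy the first two conditions. If also $x_j(t)\le X^*-s$, they all satisfy the third. The expectation above is therefore at least $\lambda_jn/16$. Since $P(\xi_j>2n)\ge cn^{-\alpha_j}$, the lemma follows. □

**Lemma 3.5.** *Let $\alpha_j<\infty$, $g\ne0$ and $s=s_{j,g}(n)$. The following hold uniformly in $h\in[n/2,n]$.*

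*(a) For every $i\in\operatorname{supp}g$, $(\Lambda_i(h)-\lambda_ih)/s\to0$ in probability as $n\to\infty$.*

*(b) For some $i\in\operatorname{supp}g$, some $c_1>0$ and all large $n$,*
$$P\big(g_i(\Lambda_i(h)-\lambda_ih)\le-4c_1s,\ \ \Lambda_i(h)\le\tfrac32\lambda_in\big)\ge cn^{-\theta_j}.$$

The proof is in the appendix.

**Lemma 3.6.** *If $\alpha_j<\infty$ and $g\neq0$, then $P(\rho\ge c\,s_{j,g}(n))\ge cn^{-\theta_j}$.*

*Proof.* Write $s=s_{j,g}(n)$. Suppose first that $P(x_j(t)\le\hat X-2c_1s)\ge1/2$. By Lemma 3.5(a), $X^*\ge\hat X-c_1s$ with high probability. So Lemma 3.4 applies with $c_1s$ in place of $s$.

Otherwise, the event $H\cap\{x_j(t)>\hat X-2c_1s\}$, which belongs to $\mathcal H$, has probability at least $1/4$. Work on this event and condition on $\mathcal H$. With probability at least $cn^{-\theta_j}$, the process $\Lambda_i'$ deviates at time $h_i$ as in Lemma 3.5(b). Independently, with probability at least $1/2$, every other class $i'$ has $N_{i'}(n)\le2\lambda_{i'}n$, and these classes together contribute at most $c_1s/2$ to $g\cdot(N(n)-\lambda n)$.

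When both occur, $G$ holds and $X^*\le\hat X-3c_1s$, because $\log n=o(s)$. Then $x_j-X^*\ge c_1s$, and (4) applies. □

*Proof of Theorem 3.1.* We may assume that $\Phi$ is unbounded. One term of $f$ is then of the same order as $f$. Take the basis and class that produce it, and a regular $C$.

Write this term as $\sigma(n)q(n)$, where $(\sigma,q)$ is either $(n,\,n^{-\kappa})$ or $(s_{j,g}(n),\,n^{-\theta_j})$. Lemma 3.3 or Lemma 3.6 gives $P(\rho\ge c\sigma(n))\ge cq(n)$ for all large $n\le\epsilon_1k$.

For large $n$ we have $\sigma(2n)\ge\sqrt2\,\sigma(n)$. Summing over large powers of two up to $\epsilon_1k$ therefore gives, on every sample path,
$$\sum_n\sigma(n)\,\mathbf 1\{\rho\ge c\sigma(n)\}\le K\rho .$$
Taking expectations yields $E\rho\ge c\sum_n\sigma(n)q(n)$. Only boundedly many terms are omitted at either end, so $1+E\rho\ge c\,\Phi(k)$. □

The proof works for every $C$ that is regular for the chosen basis.

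### 3.3. The cost of thinning

**Theorem 3.2.** *Let Assumption 3.2 hold with generic fares. Let $C$ be regular for a basis, and let $j\in B$ have $\alpha_j<\infty$. Consider policies for the capacities $kC$ such that $x_j(uk)/k\to uX_j^0$ in probability for each $u<1$. Their regret is at least $ck^{2-\alpha_j}$ for all large $k$.*

*Proof.* We have $X^*/k\to X_j^0$ in probability. Apply Lemma 3.4 with $n=\epsilon_1k$ and $s=nX^0_j/2$. □

The $T^2$ policy satisfies this hypothesis. Up to time $uk$, its trigger function is $o(k)$ in probability and its thresholds are of order $k$. With probability tending to one, it is therefore still thinning at the fluid rate at that time.

## 4. A policy of optimal order

### 4.1. Policy description

In this section the indices are finite, and the fares and rates are arbitrary. Let $M$ be as in Lemma 3.1. Let $\Delta$ be the least positive value of $\lambda_j-\omega(Q)$ over all $j$, all $g\in\mathcal G_j$ and all sets $Q$ of classes. Put
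$$\kappa_0=\kappa\wedge2,\qquad K_1=1+2\max_{j,\,g\in\mathcal G_j}\|g\|_1,\qquad\epsilon=\frac{\Delta}{4K_1}.$$
The *scale* of a remaining time $\ell$ is the least power of two $n\ge\ell\vee2$. The stress-test policy has three elements.

(i) **Stress scenarios.** For $i\ne j$, let
$$w_{ij}(n)=\begin{cases}Mb_i(n)+n^{\alpha_j/\alpha_i},&\alpha_i>\alpha_j,\\ \epsilon n,&\text{otherwise}.\end{cases}$$
Each set $S$ of classes with $j\notin S$ and $\theta(S)<\kappa_0$ defines a box of vectors $d\ge0$ by
$$d_j=0,\qquad d_i\le\lambda_i\ell+Mb_i(n)\quad(i\neq j),\qquad d_i\ge\lambda_i\ell-w_{ij}(n)\quad(i\notin S\cup\{j\}).$$
Let $\mathcal U_j(\ell)$ be the union of these boxes. In each scenario, the classes in $S$ may fall silent and no further class $j$ customer arrives.

(ii) **Approval.** Suppose that a class $j$ customer arrives at time $t=k-\ell$, and that $z$ customers of this class have been approved so far. Approve the new customer if
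$$z+1\le\min_{d\in\mathcal U_j(\ell)}X_j(\Lambda(t)+d).\tag{5}$$
The right side is computed with the *initial* capacities.

(iii) **Admission.** Accept an approved customer if the remaining capacities allow it. Refuse everyone else.

The minimum in (5) can be found by solving one LP for each pair of a box and a basis. The number of these LPs does not depend on $k$.

### 4.2. Properties of the stress-test policy

**4.2.1. A sample-path bound.** Define
$$O_j(\ell)=\min_{d\in\mathcal U_j(\ell)}\ \max_{g\in\mathcal G_j}\big(g\cdot(d-N(\ell))\big)^+,$$
$$Y_j(\ell)=\max_{d\in\mathcal U_j(\ell)}\ \max_{g\in\mathcal G_j}\big(g\cdot(N(\ell)-d)-N_j(\ell)\big)^+ .$$
These quantities bound the errors from approving too many and too few customers.

**Lemma 4.1.** *On every sample path,*
$$\rho\le K\Big(1+\sum_j\sup_{\ell\le k}O_j(\ell)+\sum_j\sup_{\ell\le k}Y_j(\ell)\Big).$$

*Proof.* Let $z_j$ be the final number of class $j$ approvals, and write $X=X(D)$.

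Suppose that $z_j>X_j$, and let the last approval occur at $t=k-\ell$. Then $z_j\le X_j(\Lambda(t)+d)$ for every $d\in\mathcal U_j(\ell)$. Since $d_j=0$, Lemma 3.2(b) gives $z_j-X_j\le O_j(\ell)$.

Suppose that $z_j<X_j$. Then some class $j$ customer was not approved. Let the last one arrive at $t=k-\ell$, when $z$ approvals had been made. Then $z_j=z+N_j(\ell)$, and $z+1>X_j(\Lambda(t)+d)$ for some $d\in\mathcal U_j(\ell)$. Lemma 3.2(b) gives $X_j-z_j\le1+Y_j(\ell)$.

It remains to count the approved customers who are refused. Suppose that $m_l\ge1$ of them are refused for lack of resource $l$. The first of these requests more than what remains of that resource. Hence
$$\sum_ja_{lj}z_j\ge C_l+(m_l-1)\,a_{\min},$$
where $a_{\min}$ is the least positive entry of $A$. Since $AX\le C$, we get $m_l\le1+K\sum_j|z_j-X_j|$. The revenue is at least $\sum_jr_jz_j-(\max_jr_j)\sum_lm_l$, which proves the lemma. □

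**4.2.2. Renewal arrivals.**

**Theorem 4.1.** *Under Assumption 3.1, the stress-test policy has regret at most $K\Phi(k)$, for all fares, rates and capacities.*

*Proof.* Enlarge $n_0$ so that $n_0\ge4$ and so that $Mb_i(n)$ and $w_{ij}(n)$ are at most $\epsilon n$ for $n\ge n_0$. Remaining times of scale below $n_0$ contribute at most $K(1+\|N(n_0\wedge k)\|_1)$ to the suprema in Lemma 4.1. This has bounded expectation.

Fix $j$ and a scale $n\ge n_0$, so that $n/2<\ell\le n$. We show that the suprema of $O_j$ and $Y_j$ over this scale have expectation at most $K(f(n)+1/n)$. Summing over the powers of two below $2k$ then proves the theorem.

Omit the argument $n$, and put
$$\bar U=\sum_i(U_i-Mb_i)^+,\qquad S'=\{i:W_i>\epsilon n\}.$$
Lemma 3.1 gives
$$E\bar U\le K/n,\qquad P(i\in S')\le Kn^{-\theta_i},\qquad E(W_i-w)^+\le Knw^{-\theta_i}\quad(w\ge Mb_i).\tag{6}$$
Since $n\le Kb_i^{\alpha_i}$, the last bound also gives $EW_i\le Kb_i$.

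By independence, $P(\theta(S')\ge\kappa_0)\le Kn^{-\kappa_0}$. On that event we use the crude bound $O_j,Y_j\le K(n+\bar U)$. Its expected contribution is at most $K(n^{1-\kappa_0}+1/n)\le K(f(n)+1/n)$. From now on, assume that $\theta(S')<\kappa_0$.

*Too many approvals.* Take the box of $S'\setminus\{j\}$, and let $d$ be its point nearest to $N(\ell)$. For $i\ne j$ we have $(N_i(\ell)-d_i)^+\le\bar U$. Also, $(d_i-N_i(\ell))^+$ is zero if $i\in S'$ or $\alpha_i\le\alpha_j$, and it is at most $(W_i-w_{ij})^+$ otherwise. Therefore
$$O_j(\ell)\le K\bar U+K\sum_i(W_i-w_{ij})^+ ,$$
where the sum is over those $i$ with $\alpha_i>\alpha_j$ and $g_i>0$ for some $g\in\mathcal G_j$. By (6), each term of the sum has expectation at most
$$Kn^{1-\theta_i\alpha_j/\alpha_i}=Kn^{\alpha_j/\alpha_i-\theta_j}\le Kf(n).$$

*Too few approvals.* Take $g\in\mathcal G_j$, and take $d$ in the box of a set $S$. Put
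$$Q=\{i\in S:g_i>0\}\ \cup\ \{i\in S':g_i<0\}\ \cup\ (\{j\}\cap S').$$
Coordinate by coordinate,
$$\begin{aligned}N_i(\ell)-d_i&\le\lambda_i\ell\,\mathbf 1\{i\in Q\}+2\epsilon n+\bar U&&(g_i>0),\\ d_i-N_i(\ell)&\le\lambda_i\ell\,\mathbf 1\{i\in Q\}+2\epsilon n&&(g_i<0),\\ -N_j(\ell)&\le\lambda_j\ell\,\mathbf 1\{j\in Q\}-\lambda_j\ell+\epsilon n.\end{aligned}$$
Consequently,
$$g\cdot(N(\ell)-d)-N_j(\ell)\le(\omega(Q)-\lambda_j)\,\ell+K_1\epsilon n+K\bar U.\tag{7}$$

We have $Q^+\subseteq S$ and $Q^-\subseteq S'$, so both $\theta(Q^+)$ and $\theta(Q^-)$ are below $\kappa$. Hence $Q$ is not a conflict, and there are two possibilities.

If $\omega(Q)\le\lambda_j-\Delta$, the choice of $\epsilon$ makes the right side of (7) at most $K\bar U$.

Otherwise $Q=\{j\}$. Then $j\in S'$, so $\theta_j<\kappa$. Every $i$ with $g_i>0$ lies outside $S$. Such an $i$ also has $\alpha_i>\alpha_j$, because otherwise $\{i,j\}$ would be a conflict of cost $\theta_j<\kappa$. So $w_{ij}\le Ks_{j,g}(n)$ for these $i$, and the left side of (7) is at most
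$$\sum_{g_i>0}g_i(U_i+w_{ij})+\sum_{g_i<0}|g_i|(Mb_i+W_i)\le K\Big(\bar U+s_{j,g}(n)+\sum_{g_i\ne0}W_i\Big).$$

Combining the two possibilities,
$$Y_j(\ell)\le K\bar U+K\,\mathbf 1\{j\in S'\}\sum_{g\in\mathcal G_j}\Big(s_{j,g}(n)+\sum_{g_i\neq0}W_i\Big).$$
Since $g_j=0$, the indicator is independent of the $W_i$ that appear here. By (6), the expectation is at most $K/n+Kn^{-\theta_j}\sum_gs_{j,g}(n)\le K(1/n+f(n))$. □

We always have $f(n)\le Kn^{2-\min_j\alpha_j}$. So on every network the regret is $o(\sqrt k)$ if all $\alpha_j>3/2$. It is $O(\log k)$ if all the variances are finite, and it is bounded if all $\alpha_j>2$.

**4.2.3. Arrivals with a Brownian limit.** The same policy also recovers the conclusion of [10], with no renewal or independence assumption. Allow the arrival process to depend on $k$, and put
$$\beta^k(u)=\frac{\Lambda(ku)-ku\lambda}{\sqrt k},\qquad 0\le u\le1,$$
with all $\lambda_j>0$.

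**Theorem 4.2.** *Suppose that $\beta^k$ converges in distribution to a continuous process and that $\sup_u\|\beta^k(u)\|_\infty$ is uniformly integrable. Both hold under Assumptions 3.1 and 3.2 of [10]. Then the stress-test policy, run with any finite indices $\alpha_j>1$ and any $M\ge1$, has regret $o(\sqrt k)$ uniformly in the capacities.*

*Proof.* Let
$$Z(\ell)=\|N(\ell)-\lambda\ell\|_\infty=\sqrt k\,\|\beta^k(1)-\beta^k(1-\ell/k)\|_\infty .$$
For large $\ell$, the box of $S=\emptyset$ extends at least $\sqrt{\ell\log\ell}$ on each side of $\lambda_i\ell$. Hence $O_j(\ell)\le K(Z(\ell)-\sqrt{\ell\log\ell})^+$.

For $d$ in the box of $S$, the set $\{i\in S:g_i>0\}$ is neither a conflict nor $\{j\}$. As in (7), $g\cdot(\lambda\ell-d)-\lambda_j\ell\le-\Delta\ell/2$ for large $\ell$. Hence $Y_j(\ell)\le(KZ(\ell)-\Delta\ell/2)^+$. For all $\ell$, both $O_j(\ell)$ and $Y_j(\ell)$ are at most $K(1+Z(\ell))$.

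Fix $h>0$. With probability tending to one, $O_j(\ell)$ and $Y_j(\ell)$ vanish for all $\ell\ge hk$. For $\ell<hk$, $Z(\ell)/\sqrt k$ is at most the oscillation of $\beta^k$ on $[1-h,1]$. Let $k\to\infty$ and then $h\to0$. Lemma 4.1 shows that $\rho/\sqrt k\to0$ in probability, through a bound that does not involve $C$. Uniform integrability completes the proof. □

**4.2.4. The main result.**

**Theorem 4.3.** *Let Assumption 3.2 hold, with generic fares and nonresonant rates. Then*
$$1+\sup_{C\ge0}\mathrm{Reg}(k,C)\asymp\Phi(k),$$
*and the stress-test policy attains this order. With $e$ given by (3), regret $o(\sqrt k)$ is attainable for all capacities if and only if $e<1/2$. Uniformly bounded regret is attainable if and only if $e<0$.*

*Proof.* Theorem 3.1 gives the lower bound. For the upper bound, replace each infinite index by a number $\bar\alpha\ge4$ that is at least twice every finite index, and apply Theorem 4.1.

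This replacement does not change the order of $\Phi$. A conflict that contains an altered class has cost at least $3$. A term of (2) with $\alpha_j=\bar\alpha$ is $O(n^{-2})$. A new entry $n^{\alpha_j/\bar\alpha}$ in a safety margin is at most $\sqrt n$, and so it is $O(b_i(n))$.

The two criteria follow from the form of $\Phi$ given after (3). □

## 5. Examples and limitations

### 5.1. A common tail index

Let $\varphi=(1+\sqrt5)/2$.

**Corollary 5.1.** *In Theorem 4.3, let all $\alpha_j=\alpha\in(1,2)$.*

*(a) If $g_i>0$ or $|g_i|\lambda_i>\lambda_j$ for some $j$, some $g\in\mathcal G_j$ and some $i$, then $\Phi(k)\asymp k^{2-\alpha}$.*

*(b) If (a) does not apply but some $g$ is nonzero, then*
$$\Phi(k)\asymp\begin{cases}k^{1+1/\alpha-\alpha}(\log k)^{1-1/\alpha},&\alpha<\varphi,\\(\log k)^{2-1/\varphi},&\alpha=\varphi,\\1,&\alpha>\varphi.\end{cases}$$

*(c) If every $g$ is zero, the regret is bounded.*

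*Proof.* In (a), either $\{i,j\}$ or $\{i\}$ is a conflict of cost $\alpha-1$, and this term dominates $f$.

In (b), every conflict has $Q^+=\emptyset$ and at least two members, so $\kappa\ge2(\alpha-1)$. Since $2-\alpha\le1/\alpha$, we get $f(n)\asymp n^{1+1/\alpha-\alpha}(\log n)^{1-1/\alpha}$. The exponent vanishes at $\alpha=\varphi$.

In (c), $f=0$. □

Diffusion-scale optimality is therefore attainable exactly when $\alpha>3/2$ in case (a), and exactly when $\alpha>(1+\sqrt{17})/4\approx1.28$ in case (b).

A single resource used in unit amounts by two or more classes falls under (b) exactly when lower fares have higher arrival rates. For an example of (a), take two flight legs with local classes 1 and 2 and a through class 3, where $\max(r_1,r_2)<r_3<r_1+r_2$. The basis with $B=\{2,3\}$ has $X_2=C_2-C_1+d_1$, so $g_1>0$.

### 5.2. The two-class example

Take the example of [10, §3.2]. It has one resource used in unit amounts, fares $r_1>r_2$, and capacity $kC$ with $\lambda_1<C<\lambda_1+\lambda_2$. Assume that $\lambda_1\ne\lambda_2$.

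Only one basis has $g\neq0$, namely the one with $X_2=kC-d_1$, and every such $C$ is regular for it. The orders below therefore hold for each of these capacities, not only in the worst case. In the table, $1<\alpha<2$.

| Class 1 | Class 2 | Rates | Order of $1+\mathrm{Reg}(k,kC)$ |
|---|---|---|---|
| index $\alpha$ | Poisson or index $\alpha$ | $\lambda_1>\lambda_2$ | $k^{2-\alpha}$ |
| index $\alpha$ | Poisson | $\lambda_1<\lambda_2$ | $1$ |
| index $\alpha$ | index $\alpha$ | $\lambda_1<\lambda_2$ | as in Corollary 5.1(b) |
| Poisson | index $\alpha<3/2$ | either | $k^{3/2-\alpha}\sqrt{\log k}$ |
| Poisson | index $\alpha=3/2$ | either | $(\log k)^{3/2}$ |
| Poisson | index $\alpha>3/2$ | either | $1$ |

In the last four rows, Theorem 3.2 shows that the $T^2$ policy has regret at least $ck^{2-\alpha}$. This exceeds the optimum by a power of $k$.

### 5.3. Limitations

The upper bound holds for all fares and rates, but we prove it sharp only for generic fares and nonresonant rates. For a general network, the matching lower bound concerns the worst capacities, and other capacities may be easier. The exact order is proved only for independent renewal arrivals under Assumption 3.2. Finally, the policy needs bounds on the tails and solves LPs at every arrival, whereas the $T^2$ policy needs only the rates and one re-solve.

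## Appendix

**Proof of Lemma 3.1.** Drop the index $j$. Let $T_m$ be the arrival epochs, with $T_0=0$.

*(c)* The renewal measure of an interval of length one is bounded uniformly in its position. Condition on the last renewal before the given time. Each of the two probabilities is then at most $K\sum_{m\ge\lfloor s\rfloor}P(\xi>m)\le Ks^{-\theta}$.

*Reversal.* Let $\tau=k-T_{\Lambda(k)}$. For $m\le\Lambda(k)$, let $\tilde T_m$ be the sum of the last $m$ completed interarrival times. Given $\Lambda(k)$, the completed interarrival times are exchangeable. So $(\tilde T_m)_{m\le\Lambda(k)}$ has the same law as $(T_m)_{m\le\Lambda(k)}$.

If $N(\ell)=m$, then $\ell\le\tau+\tilde T_m$. If also $m\ge1$, then $\ell>\tilde T_{m-1}$. Hence
$$P(U(n)>s+1)\le P(\exists m:\ T_m\le n,\ m-\lambda T_m>s),\tag{8}$$
$$P(W(n)>2s)\le P(\lambda\tau>s)+P\Big(\max_{m\le\lambda n}(\lambda T_m-m)>s\Big).\tag{9}$$

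Put $\zeta=\lambda\xi-1$, which has mean zero and is at least $-1$. For $h\ge1$, let $V(h)=E\min(\zeta^2,h|\zeta|)$. Then $V(h)$ is at most $Kh^{2-\alpha}$, $K(1+\log h)$ or $K$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$.

*(a)* We have $Ee^{-\zeta/h}\le1+V(h)/h^2$. On the event on the right of (8), the first $m$ with $m-\lambda T_m>s$ is at most $\lambda n+s+1$. The maximal inequality for exponential supermartingales bounds (8) by
$$\exp\{-s/h+(\lambda n+s+1)V(h)/h^2\}.$$
Take $h=b(n)/\log n$. In all three cases, $nV(h)/h^2\le K\log n$ and $V(h)/h\to0$. For large $n$, the bound is therefore at most $\exp\{-s/(2h)+K\log n\}$. Integrating over $s\ge Mb(n)-1$, with $M$ large, proves (a).

*(b)* Since $W(n)\le\lambda n$, it suffices to bound (9) for $Mb(n)/2\le s\le\lambda n$. By (c), the first term is at most $Ks^{1-\alpha}\le Kns^{-\alpha}$.

For the second term, put
$$v=s^\alpha/n,\qquad h=\frac{s}{2\log v},\qquad y=s/4.$$
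For large $M$ and $n$ we have $1\le\log v\le K\log n$ and $h\ge1$. Moreover,
$$Ee^{(\zeta\wedge y)/h}\le1+V(h)/h^2+e^{y/h}P(\zeta>h).$$
Truncate the increments at $y$ and apply the maximal inequality again. This bounds the second term of (9) by
$$\lambda nP(\zeta>y)+\exp\big\{-2\log v+\lambda nV(h)/h^2+\lambda n\sqrt v\,P(\zeta>h)\big\}.$$

The first summand is at most $K/v$. Since $nh^{-\alpha}=(2\log v)^\alpha/v$, the last term in the exponent is bounded. For the same reason, the middle term is bounded when $\alpha<2$.

When $\alpha\ge2$, we have $V(h)\le Kb(n)^2/(n\log n)$. The middle term is then at most $KM^{-2}\log v$, which is at most $\log v$ for large $M$. In every case the total is at most $K/v=Kns^{-\alpha}$. □

**Proof of Lemma 3.5.** For class $i$, let $a_i(m)$ be $m^{1/\alpha_i}$, $\sqrt{m\log m}$ or $\sqrt m$, according as $\alpha_i<2$, $\alpha_i=2$ or $\alpha_i>2$. Let $T_m$ denote the arrival epochs of this class.

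Under Assumption 3.2, $(T_m-m/\lambda_i)/a_i(m)$ converges in distribution to a nondegenerate stable or normal law with mean zero [5, §XVII.5]. Since $a_i(n)=o(b_i(n))$, inverting this limit gives (a).

For (b), note that for large $n$ the maximum defining $s$ is always attained by the same entry. Let $i$ be the class of that entry. Put $y=4c_1s/|g_i|$, which is $o(n)$, and $y'=(y+1)/\lambda_i$. The required deviation of $\Lambda_i(h)$ follows from
$$\begin{aligned}T_m-m/\lambda_i&\le-y',& m&=\lceil\lambda_ih+y\rceil,&&\text{if }g_i<0,\\ T_m-m/\lambda_i&>y',& m&=\lfloor\lambda_ih-y\rfloor,&&\text{if }g_i>0.\end{aligned}$$
In both cases $m\asymp n$. The event $\Lambda_i(h)>\frac32\lambda_in$ has probability at most $e^{-cn}$, so it can be ignored.

*The case $s=b_i(n)$.* Split the $m$ interarrival times into $q=\lfloor\eta\log n\rfloor$ blocks of nearly equal size. The limit law gives mass to both half-lines. So there is $p_0\in(0,1)$ such that, with probability at least $p_0$, the centered sum of a block has the required sign and has size at least $c\,a_i(n/q)$.

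Take $\eta=\theta_j/\log(1/p_0)$. All the blocks then deviate in this way with probability at least $p_0^q\ge n^{-\theta_j}$. Their total deviation is at least $c\,q\,a_i(n/q)\asymp b_i(n)$, which exceeds $y'$ when $c_1$ is small.

*The case $s=n^{\alpha_j/\alpha_i}$.* Here $g_i>0$ and $\alpha_i<\infty$. Take $c_1=1$. For each of the $m$ interarrival times, consider the event that it alone exceeds $3y'$ and that the centered sum of the others is at least $-y'$.

These $m$ events are disjoint, and each implies $T_m-m/\lambda_i>y'$. Since $mP(\xi_i>3y')\to0$ and $a_i(n)=o(y')$, each has probability at least $P(\xi_i>3y')/2$ for large $n$. Their union has probability at least $cns^{-\alpha_i}=cn^{-\theta_j}$. □
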